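\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,braket,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum Bandits in Switching Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much coherent access helps a bandit learner whose environment changes without notice. With $K$ arms, $T$ rounds and $S\ge2$ stationary segments, the classical minimax dynamic regret is of order $\sqrt{KST}$ up to logarithms, and quantum reward oracles do not lower it while arms are chosen classically. We allow arms to be queried in superposition and charge every query by the query-weighted regret of Zhang, Wu, and Lin. The minimax regret then becomes $\widetilde\Theta(\min\{T,(KS^2T)^{1/3}\})$. The upper bound is attained without knowledge of $S$ by QZ-Track, which runs an entire stationary learner inside an Elitzur--Vaidman bomb test. The construction is a general reduction, and it also gives regret $\tO(dS^{2/3}T^{1/3})$ for $d$-dimensional linear bandits. Finally, we find the optimal trade-off between regret on stationary instances and regret after one switch.
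\end{abstract}

\section{Introduction}

A learner that runs for a long time cannot assume that the best action stays the same. Demand shifts, network links recover, and a simulator may be updated while it is being used. An action that was rightly discarded can later become the best one. To notice this, the learner must keep returning to actions that it believes to be poor, and it pays for these visits even if nothing ever changes.

Switching bandits model this situation~\cite{ACFS02,GM11,AGO19}. In round $t\le T$, each action $a$ in a finite set $\cA$ has a reward distribution on $[0,1]$ with mean $\mu_t(a)$. The distributions are constant on each of $S$ unknown time intervals. Performance is measured by the \emph{dynamic regret}
\[
 \Reg(T)=\EE\sum_{t=1}^T\Delta_t(a_t),\qquad \Delta_t(a)=\max_{a'\in\cA}\mu_t(a')-\mu_t(a).
\]
For $K$ arms the optimal classical rate is $\sqrt{KST}$ up to logarithms, even when $S$ is unknown~\cite{AGO19,WL21}.

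In stationary problems, quantum reward oracles reduce the regret from $\sqrt T$ to $\log T$~\cite{WZL23,LLL26}. That gain comes from faster mean estimation, and it does not carry over to switching problems, whose $\sqrt T$ barrier is present even for noiseless rewards. Inspecting a poor arm in a fraction $p$ of the rounds costs $pT$ and reveals a change after $1/p$ rounds, so one of the two costs is at least $\sqrt T$. Any speedup must therefore come from the way actions are queried.

Superpositions of arms are known to accelerate best-arm identification~\cite{WYLC21}. However, Wang et al.~\cite{WYLC21} left adversarial rewards aside for lack of a suitable notion of regret, and Wan et al.~\cite[Remark~1]{WZL23} excluded superposed arms because feedback should be tied to the action that is paid for. In recent work on safe bandits, Zhang, Wu, and Lin~\cite{ZWL26} charge each query the average gap of its action register, which restores this tie. They also use the Elitzur--Vaidman effect to learn which actions are unsafe while placing almost no weight on them. Their environment is stationary, but their approach suggests the following question.
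\begin{center}
\emph{Can a quantum learner that pays for every query follow a changing environment\\ with less than $\sqrt T$ regret, and if so, what is the optimal rate?}
\end{center}

\subsection{Main results}

We answer this question for $K$-armed bandits, up to logarithmic factors, for all $K$, $S$ and $T$.

\paragraph{The switching model.}
We use the coherent-action oracle and the loss of~\cite{ZWL26}, with no safety constraint and with an oracle that depends on time.

\begin{definition}[Coherent-action switching bandit]\label{def:model}
For each round $t$ and action $a$, a unitary $W_{t,a}$ prepares a coherent sample $W_{t,a}\ket0=\sum_\omega\sqrt{p_{t,a}(\omega)}\ket\omega\ket{R_{t,a}(\omega)}$ of a reward in $[0,1]$ with mean $\mu_t(a)$. These unitaries are fixed before the interaction. In every round the learner must apply
\[
 \cO_t=\sum_{a\in\cA}\ket a\!\bra a\otimes W_{t,a}
\]
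or its inverse exactly once. It may perform any known operation between rounds. If $\pi_t(a)$ is the probability that measuring the action register just before query $t$ would give $a$, then
\[
 \Reg(T)=\sum_{t=1}^T\sum_{a\in\cA}\pi_t(a)\,\Delta_t(a).
\]
A \emph{segment} is a maximal interval on which $\cO_t$ is constant, a \emph{switch} is a boundary between segments, and $S$ is the number of segments. A learner has \emph{classical actions} if it measures the action register before each query.
\end{definition}

For classical actions this is the usual dynamic regret. Switches are not announced and may occur in the middle of a quantum subroutine.

\paragraph{Tracking with coherent actions: QZ-Track.}
Our algorithm, QZ-Track (Quantum Zeno Tracking), converts a learner for stationary problems into one for switching problems. It applies whenever the stationary learner works in stages and spends long stages only on good actions. A learner of this kind has a cost $Q$, which plays the role of its stationary regret (Definition~\ref{def:staged}).

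\begin{theorem}[QZ-Track; informal version of Corollary~\ref{cor:rates} and Propositions~\ref{prop:arms}--\ref{prop:linear}]\label{thm:intro-upper}
Given a staged learner of cost $Q$, and without knowing $S$, QZ-Track has regret $\tO((QS)^{2/3}T^{1/3})$. In particular,
\[
 \Reg(T)=\tO\bigl((KS^2T)^{1/3}\bigr)\ \text{ for $K$ arms},\qquad
 \Reg(T)=\tO\bigl(d\,S^{2/3}T^{1/3}\bigr)\ \text{ for linear rewards in $\mathbb R^d$}.
\]
\end{theorem}

The exponent $1/3$ is not tied to these two classes. It is available whenever the stationary problem has a classical-action quantum learner with polylogarithmic regret and polylogarithmically many changes of action (Proposition~\ref{prop:runs}).

\paragraph{Lower bounds.}
The $K$-armed rate is optimal, and it requires superposition over actions.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}(a)]\label{thm:intro-lower}
For $K\ge2$ and $2\le S\le T$, every learner has worst-case regret $\Omega(\min\{T,(KS^2T)^{1/3}\})$. Every learner with classical actions has worst-case regret $\Omega(\min\{T,\sqrt{KST}\})$.
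\end{theorem}

Thus the regret is $o(T)$ for up to about $T/\sqrt K$ switches, compared with $T/K$ for classical actions.

\paragraph{The price of readiness for a switch.}
Garivier and Moulines~\cite{GM11} showed that a classical policy with logarithmic regret on stationary instances has nearly linear regret on some switching instance. Coherent actions weaken this conflict by a square root.

\begin{theorem}[Informal version of Corollary~\ref{cor:rates}(b) and Theorem~\ref{thm:lower}(b)]
Let $\sqrt K\le B\le(KT)^{1/3}$. Among learners with regret $\tO(B)$ on all stationary $K$-armed instances, the optimal worst-case regret with one switch is $\widetilde\Theta(\sqrt{KT/B})$.
\end{theorem}

For fixed $K$, one learner can therefore have polylogarithmic regret if nothing changes and $\tO(\sqrt T)$ regret if one switch occurs.

\section{Related work}

\paragraph{Classical switching bandits.}
The rate $\sqrt{KST}$ goes back to Auer et al.~\cite{ACFS02}, with lower bounds in~\cite{GM11,WHL16}. Auer, Gajane, and Ortner~\cite{AGO19} removed the need to know $S$. Wei and Luo~\cite{WL21} gave a general reduction from non-stationary to stationary learning. We borrow from these two papers the idea of testing on all time scales at once. Our hard instances follow the hidden-window construction of~\cite{GM11}. Table~\ref{tab:comparison} compares the rates.

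\begin{table}[t]
\centering
\caption{Dynamic regret with $S\ge2$ segments. All rates are capped at $T$, and no upper bound requires knowledge of $S$.}
\label{tab:comparison}
\begin{tabular}{@{}lllll@{}}
\toprule
Rewards & Actions & Feedback & Regret & Source\\
\midrule
$K$ arms & classical & classical & $\widetilde\Theta(\sqrt{KST})$ & \cite{ACFS02,AGO19}\\
$K$ arms & classical & coherent & $\widetilde\Theta(\sqrt{KST})$ & \cite{AGO19}, Theorem~\ref{thm:intro-lower}\\
$K$ arms & coherent & coherent & $\widetilde\Theta((KS^2T)^{1/3})$ & Theorems~\ref{thm:intro-upper} and~\ref{thm:intro-lower}\\
linear & classical & classical & $\tO(d\sqrt{ST})$ & \cite{WL21}\\
linear & coherent & coherent & $\tO(dS^{2/3}T^{1/3})$ & Theorem~\ref{thm:intro-upper}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Quantum bandits.}
For stationary problems with classical actions, Wan et al.~\cite{WZL23} proved an $O(K\log T)$ bound, and Liu, Li, and Lui~\cite{LLL26} proved an $\Omega(K\log(1+T/K))$ bound. Our stationary $K$-armed subroutine adapts the coarse-to-fine search of Wang et al.~\cite{WYLC21}, which builds on variable-time amplitude amplification~\cite{Amb12}. Buchholz, K\"ubler, and Sch\"olkopf~\cite{BKS25} showed that superposed arms give no speedup for identification when the rewards are redrawn incoherently at each query. We know of no earlier quantum improvement in the dynamic regret of switching bandits.

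\paragraph{Interaction-free measurement.}
The bomb test is due to Elitzur and Vaidman~\cite{EV93}, and its repeated-rotation form to Kwiat et al.~\cite{KWH95}. Replacing the bomb by a computer is the counterfactual computation of Jozsa and Mitchison~\cite{Joz99,MJ01}. Lin and Lin~\cite{LL16} built a query model on the test, and Belovs and Yolcu~\cite{BY23} studied query costs weighted by squared amplitude. The closest work is~\cite{ZWL26}, from which we take the loss, the use of the test inside a bandit algorithm, and the accounting in which stage length times gap is bounded. There the environment supplies the bomb. Here the learner builds one from its own noisy estimates, and must keep the test cheap when the oracle changes while it runs.

\section{Preliminaries}

\paragraph{Notation.}
We assume that $T\ge2$ is known and set
\[
 \ell=\lceil\log_2T\rceil,\qquad \delta=(4T)^{-6},\qquad \kappa=(4T)^{-2}.
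\]
A number is \emph{dyadic} if it equals $2^{-k}$ for an integer $k\ge0$. Within a segment we drop the index $t$ and write $\mu^\star=\max_a\mu(a)$. The notation $\tO$ hides factors polylogarithmic in $T$, $K$ and $d$. We count queries and do not bound the number of other gates.

\subsection{Quantum computing basics}\label{sec:basics}
We use three standard facts. First, intermediate measurements can be deferred, so an adaptive procedure can be written as a unitary circuit on a blank workspace. Second, suppose that part of a circuit uses a register only as a control. Then measuring that register at the start of the part does not change the joint law of its value and of the outcomes observed during the part. Third, suppose that orthogonal projectors $\Pi_1,\dots,\Pi_n$ are inserted into a unitary circuit, and let $\psi_j$ be the state of the original circuit at the position of $\Pi_j$. By telescoping, the final vector moves by at most
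\begin{equation}\label{eq:telescoping}
 \sum_{j=1}^n\|(I-\Pi_j)\psi_j\|.
\end{equation}

\subsection{Quantum mean estimation}
A \emph{stage} of length $n$ is a circuit of known unitary gates and $n$ queries, each fixed in advance to be forward or inverse. All its queries use the same action register, called the \emph{label}, and the stage uses the label only as a control. The inverse of a stage is again a stage.

\begin{lemma}[Mean estimation~\cite{BHMT02,Mon15}]\label{lem:qme}
For $\varepsilon,\delta'\in(0,1]$ there is a stage of length $O(\varepsilon^{-1}\log(2/\delta'))$ with the following property. For every fixed oracle, when started with label $a$ and a blank workspace, it writes an estimate within $\varepsilon$ of $\mu(a)$ with probability at least $1-\delta'$.
\end{lemma}

We take $\delta'=\delta$ unless stated otherwise.

\section{Technical overview}\label{sec:overview}

We first explain the rate on a noiseless example and then specify QZ-Track in five steps. The algorithm always holds a classical action $b$, the \emph{incumbent}. An \emph{idle} query plays $b$ on scratch registers that are used for nothing else.

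\paragraph{The cube root in one calculation.}
Suppose that the incumbent pays $1/2$ and a second arm pays either $0$ or $1$. Keep a qubit $q$, initially $\ket0$, and repeat the following. Rotate $q$ by a small angle $\vartheta$. Query the second arm if $q=1$ and the incumbent otherwise. Measure the bit ``$q=1$ and the reward is $0$'', undo the query, and reset $q$ if the bit was $1$.

While the second arm pays $0$, it acts as a live bomb. The measurement keeps returning $q$ to $\ket0$, and the arm receives weight only $\sin^2\vartheta$. Once it pays $1$, the measurement has a certain outcome and disturbs nothing. The rotations then add up, and reading $q$ after about $1/\vartheta$ steps reveals the change. The regret is of order
\[
 \vartheta^2T+S/\vartheta,
\]
which is $S^{2/3}T^{1/3}$ at the best angle. A classical learner that places the same weight on the second arm waits $1/\vartheta^2$ rounds. The steps below extend this scheme to many actions, noisy rewards, arbitrary gaps and unknown $S$.

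\paragraph{Step 1: staged learners.}
The reduction needs the following interface.

\begin{definition}[Staged learner]\label{def:staged}
A class $\cF\subseteq[0,1]^{\cA}$ has a \emph{staged learner of cost $Q\ge1$} if, for every $b\in\cA$ and every dyadic $\eta\ge2^{-\ell-3}$, there is a unitary circuit $\mathcal L_{b,\eta}$ on a blank workspace, made of stages separated by known gates, with the following properties. Stage $s$ has a length $n_s$ and a \emph{tolerance} $g_s\in[\eta,1]$, both fixed in advance, and for every fixed oracle with $\mu\in\cF$:
\begin{enumerate}[label=(L\arabic*),itemsep=1pt]
\item $\sum_sn_s\le Q/\eta$ and $\sum_s(1+n_sg_s)\le Q$;
\item with probability at least $1-\delta$, the output is an action of gap at most $\eta$;
\item for each $s$, with probability at least $1-\delta$, the label $a$ of stage $s$ satisfies $\mu(a)\ge\mu(b)-g_s$.
\end{enumerate}
\end{definition}

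\paragraph{Step 2: the checker.}
A \emph{scale} is a dyadic $\eta\ge2^{-\ell}$. The \emph{checker} at scale $\eta$ runs $\mathcal L_{b,\eta/8}$ to obtain a \emph{candidate} $a$. It then estimates $\mu(a)$ and $\mu(b)$ to accuracy $\eta/16$, in two further stages of tolerance $\eta/8$. It sets a \emph{flag} to $1$ if $\widehat\mu(a)-\widehat\mu(b)\ge\eta/2$ and to $0$ otherwise. All of this is done unitarily, and all stages satisfy (L3). For a fixed oracle, with probability at least $1-3\delta$,
\begin{equation}\label{eq:checker}
 \Delta(a)\le\eta/8,\qquad \Delta(b)\ge\eta\ \Rightarrow\ \text{flag}=1,\qquad \Delta(b)\le\eta/4\ \Rightarrow\ \text{flag}=0.
\end{equation}

\paragraph{Step 3: guards.}
A long stage can place constant weight on an action that was good when the stage began. If a switch makes that action poor, the rest of the stage could cost as much as its length. We cannot measure the label to prevent this, since that would destroy the interference. Instead we measure a bit that is almost surely $0$ when no switch occurs.

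A \emph{$\gamma$-check} uses a fresh workspace. It estimates $\mu(b)$ and the mean of the label $a$ to accuracy $\gamma/4$, measures the bit
\[
 \text{``$a\ne b$ and $\widehat\mu(b)-\widehat\mu(a)>3\gamma/2$'',}
\]
and then inverts both estimations. It makes $O(\ell/\gamma)$ queries. We call outcome $1$ an \emph{explosion}. Within a segment, a label with $\mu(b)-\mu(a)\le\gamma$ causes an explosion with probability at most $2\delta$. A label with $\mu(b)-\mu(a)>2\gamma$ causes one with probability at least $1-2\delta$.

To \emph{guard} a stage of tolerance $g$, we attach one guard for each dyadic $\gamma\in[g,1]$. After each query of the stage, every guard makes one query. Guard $\gamma$ runs $\gamma$-checks back to back, and makes idle queries once a further check would not finish within the stage. There are at most $\ell+4$ guards. An explosion stops the subroutine containing the stage, and its remaining queries are idle. Unlike in~\cite{ZWL26}, an explosion is internal to the learner and does not end the interaction.

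\paragraph{Step 4: inspections and Zeno tests.}
An \emph{inspection} runs the checker with all stages guarded and measures the flag and the candidate. It \emph{accepts} if there is no explosion and the flag is $1$.

A \emph{test} with angle $\vartheta$ acts on a qubit $q$ and a fresh workspace:
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item rotate $q$ by $\vartheta$, so that $\ket0\mapsto\cos\vartheta\ket0+\sin\vartheta\ket1$;
\item run the guarded checker, with every label replaced by $b$ when $q=0$;
\item measure the bit ``$q=1$ and flag $=0$'', and treat outcome $1$ as an explosion;
\item run the inverse of the checker, with the same replacement of labels and with fresh guards.
\end{enumerate}
The replaced label is computed into a separate register before each stage and uncomputed after it. The workspace is discarded at the end, and $q$ is reset to $\ket0$ after any explosion. The bomb is thus live when $\Delta(b)\le\eta/4$ and is a dud when $\Delta(b)\ge\eta$. We need no guarantee for gaps in between, because there the cost of the test is at most a constant times the regret that the incumbent incurs meanwhile.

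By (L1), there is an integer $\Lambda=\Theta(\ell^2Q)$ such that tests and inspections at scale $\eta$ make at most $\Lambda/\eta$ queries. We pad each with idle queries to a \emph{slot} of exactly that many queries.

\paragraph{Step 5: tracks and the choice of angle.}
A \emph{probe} of depth $m$ consists of $m+1$ slots. It starts $q$ in $\ket0$, performs $m$ tests, and measures $q$. The last slot is an inspection if the outcome is $1$ and is idle otherwise. We run one \emph{track} of probes for each scale $\eta$ and each depth $m\in\{1,2,4,\dots,2^\ell\}$, so there are $J=(\ell+1)^2$ tracks. The angle grows with the number of times the incumbent has been replaced, which serves as an estimate of $S$.

\begin{algorithm}[t]
\caption{QZ-Track}\label{alg:main}
\begin{algorithmic}[1]
\Require A staged learner and angles $1/T\le\vartheta_1\le\vartheta_2\le\dots\le1$.
\State Choose any incumbent $b$. Stop as soon as $T$ queries have been made.
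\For{phase $r=1,2,\dots$}
\State Start all $J$ tracks on fresh registers. Track $(\eta,m)$ performs one \emph{opening} inspection at scale $\eta$, and then repeats probes of scale $\eta$, depth $m$ and angle $\vartheta_r$.
\State Run cycles of $J$ rounds, in which each track makes one query.
\State At the end of the first cycle that completes the slot of an accepting inspection, replace $b$ by its candidate and end the phase. Break ties in a fixed order.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Where the exponents come from.}
Up to logarithms, monitoring a good incumbent costs $\vartheta^2$ per round. An incumbent of gap $\eta$ is replaced after about $1/\vartheta$ tests of length $Q/\eta$, at total cost $Q/\vartheta$. Balancing $\vartheta^2T$ against $SQ/\vartheta$ gives $(QS)^{2/3}T^{1/3}$, and Grover search gives $Q\approx\sqrt K$. Finally, suppose that the angle is too small and segments end before a deep probe can finish. A probe of depth $m\le1/\vartheta$ still succeeds with probability about $(m\vartheta)^2$, and these successes raise the angle before too much regret accumulates.

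\section{Discussion and open questions}

In stationary bandits, quantum access reduces the cost of estimating a mean. In switching bandits, superposed actions also reduce the cost of checking that a discarded action is still poor, and this second effect determines the rate.

The result depends on the model. Regret is query-weighted, coherence must last for the duration of a probe, and $S$ counts changes of the unitary, including those that preserve the means. Some assumption on the unitary is needed in view of~\cite{BKS25}. It would be useful to know how the rate degrades under weak decoherence.

For linear rewards, the standard basis vectors embed a $d$-armed problem. Hence the dependence on $S$ and $T$ in Theorem~\ref{thm:intro-upper} is optimal for $d\ge2$, while the optimal dimension factor lies between $d^{1/3}$ and $d$. We leave this gap open, together with the logarithmic factors and the case of gradual drift under a variation budget~\cite{BGZ14}.

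\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{app:upper} analyzes QZ-Track for an arbitrary staged learner. Appendix~\ref{app:staged} constructs the staged learners. Appendix~\ref{app:lower} proves the lower bounds and can be read independently.

\section{Regret analysis of QZ-Track}\label{app:upper}

\subsection{Main guarantee}

\begin{theorem}[Regret for a general angle schedule]\label{thm:main}
Suppose that $\cF$ has a staged learner of cost $Q$ and that $\mu_t\in\cF$ for every $t$. Put
\[
 N=(\ell+4)S,\qquad \Psi=\vartheta_N\sum_{r=1}^N\vartheta_r^{-2}.
\]
Then Algorithm~\ref{alg:main} satisfies $\Reg(T)\le4\vartheta_N^2T+O(\ell^4Q\Psi)$. If $S=1$, it also satisfies $\Reg(T)\le4\vartheta_N^2T+O(\ell^5Q)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Under the same assumptions:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item the schedule $\vartheta_r=\min\{1,(Qr/T)^{1/3}\}$ gives $\Reg(T)=\tO((QS)^{2/3}T^{1/3})$ for every $S$;
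\item for $1\le B\le T$, the schedule $\vartheta_r=\sqrt{B/T}$ gives $\Reg(T)=\tO(B+QS\sqrt{T/B})$ for every $S$, and $\Reg(T)=\tO(B+Q)$ for $S=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), if $QN\ge T$ then $\Reg(T)\le T\le(QN)^{2/3}T^{1/3}$. Otherwise $\vartheta_N^2T=(QN)^{2/3}T^{1/3}$, and $\sum_{r\le N}r^{-2/3}\le3N^{1/3}$ gives $Q\Psi\le3(QN)^{2/3}T^{1/3}$. In (b), $\vartheta_N^2T=B$ and $\Psi=N\sqrt{T/B}$.
\end{proof}

\subsection{Proof overview}\label{sec:conventions}

Let $b_t$ be the incumbent in round $t$. Every action satisfies
\[
 \Delta_t(a)\le\Delta_t(b_t)+\bigl(\mu_t(b_t)-\mu_t(a)\bigr)_+ .
\]
We call the last term the \emph{excess}. Let $Y$ be the sum of $\Delta_t(b_t)$ over the first $N$ phases. Let $Z$ be the sum of the excess over the same phases, where each query is averaged over its action register given the earlier measurement outcomes. We show that later phases are unlikely, bound $\EE Y$, and then bound $\EE Z$ in terms of $\EE Y$.

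The \emph{span} of a slot or probe is the union of the cycles in which it is scheduled. A slot at scale $\eta$ spans $J\Lambda/\eta$ rounds. Given the history at the start of a phase, the incumbent and all spans are determined. Imagine that every track then continues until round $T$, ignoring acceptances. The probes and opening inspections use disjoint registers, so they are mutually independent. The actual phase is this process stopped at the first acceptance. In particular, whether the phase reaches a given round of a probe depends only on the other probes and on the opening inspections.

\subsection{Detailed proofs}

\subsubsection{Guards and tests}

\begin{lemma}[Excess of a guarded stage]\label{lem:guard}
Fix a segment and a guarded stage of tolerance $g$. Let $n'$ be the number of queries that the stage and its guards are scheduled to make in the segment. Whatever the state before the first of these queries, their expected total excess is at most $4gn'+O(\ell^2)$.
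\end{lemma}

\begin{proof}
The label is used only as a control, so by Section~\ref{sec:basics} we may assume that it has a definite value $a$. Every query then plays $a$ or $b$. Let $D=\mu(b)-\mu(a)$ in the segment. If $D\le4g$, the excess is at most $4gn'$.

Otherwise, choose the dyadic $\gamma\in[D/4,D/2)$. Since $\gamma>g$, guard $\gamma$ is present. Its checks have a common length $c=O(\ell/\gamma)$, and any $2c$ consecutive queries of this guard contain a complete check. Hence either $n'=O(\ell^2/\gamma)$, or a complete check occurs among the first $O(\ell^2/\gamma)$ of the $n'$ queries. That check has a fresh workspace and lies in the segment, so it explodes with probability at least $1-2\delta$. Queries after an explosion have no excess. The expected excess is therefore at most $D\cdot O(\ell^2/\gamma)+2\delta T=O(\ell^2)$. Ending the phase early can only reduce it.
\end{proof}

The \emph{surviving vector} of a circuit is the unnormalized vector obtained by projecting onto ``no explosion'' at each measurement that can cause one.

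\begin{lemma}[Slots within a segment]\label{lem:slot}
Consider an inspection or a test at scale $\eta$ whose span lies in one segment.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The probability that the inspection accepts while $\Delta(b)\le\eta/4$ or its candidate has gap above $\eta/8$ is at most $\kappa^2$.
\item If $\Delta(b)\ge\eta$, the inspection accepts with probability at least $(1-\kappa)^2$.
\item If $\Delta(b)\le\eta/4$, then $q=1$ after the test with probability at most $\kappa^2$, for any initial state of $q$.
\item If $\Delta(b)\ge\eta$, the surviving vector of operations (2)--(4) of the test equals the input when the input is $\ket0\ket{\mathrm{blank}}$. It is within $\kappa$ of the input when the input is $\ket1\ket{\mathrm{blank}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the estimation unitary of a check and $\Pi$ the projector onto outcome $0$. On the surviving vector the check acts as the orthogonal projector $E^\dagger\Pi E$. Its operations commute with the rest of the guarded stage, since they share only the label, which is a control. We may therefore move each check to the start of its stage.

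On the state of the unguarded checker, a check explodes with probability at most $\delta+2\delta$, by (L3) and $\gamma\ge g_s$. It thus contributes at most $\sqrt{3\delta}$ to~\eqref{eq:telescoping}. Likewise, the component of the unguarded output that violates~\eqref{eq:checker} has norm at most $\sqrt{3\delta}$. The slot contains at most $T$ checks, and
\[
 (T+1)\sqrt{3\delta}\le4T\sqrt\delta=\kappa .
\]
So the component of the surviving vector that violates~\eqref{eq:checker} has norm at most $\kappa$, and the component that satisfies it has norm at least $1-\kappa$. This proves (i) and (ii).

A test ends with $q=1$ only if the checker ran with $q=1$, survived, and produced flag $1$. Hence (iii) follows from (i).

For (iv), no explosion is possible when $q=0$, so each check acts as the identity and operation (4) inverts operation (2). When $q=1$, compare with the unguarded checker followed by its inverse. This circuit is the identity, and its second half retraces the states of its first half. Each check in either half contributes at most $\sqrt{3\delta}$ to~\eqref{eq:telescoping}. By~\eqref{eq:checker}, so does the projection in operation (3). The total is at most $\kappa$.
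\end{proof}

\begin{lemma}[Detection probability]\label{lem:detect}
Suppose that a probe of scale $\eta$, depth $m$ and angle $\vartheta\in[1/T,1/m]$ has its span in a segment where $\Delta(b)\ge\eta$. Then it ends with an acceptance with probability at least $(m\vartheta)^2/2$.
\end{lemma}

\begin{proof}
Keep the discarded workspaces as part of the state. By Lemma~\ref{lem:slot}(iv), the surviving vector after $m$ tests is within $m\kappa$ of $(\cos m\vartheta\ket0+\sin m\vartheta\ket1)\ket{\mathrm{blank}}$. We have $\sin x\ge0.84x$ on $[0,1]$ and $\kappa\le\vartheta/32$. Hence $q$ is measured as $1$ with probability at least $(0.8\,m\vartheta)^2$. The inspection then accepts with probability at least $(1-\kappa)^2\ge0.96$.
\end{proof}

\subsubsection{Phase count}

\begin{lemma}\label{lem:phases}
With probability at least $1-T\kappa^2$, there are at most $N$ phases.
\end{lemma}

\begin{proof}
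At most $T$ inspections begin. Outside an event of probability $T\kappa^2$, none of those lying within a segment makes the error in Lemma~\ref{lem:slot}(i). Assign each replacement to the segment containing the last round of its phase. For every replacement after the first in a segment, the whole phase lies in that segment. Such a replacement requires $\Delta(b)>\eta/4\ge2^{-\ell-2}$, and the new incumbent has gap at most $\eta/8<\Delta(b)/2$. Gaps are at most $1$, so this happens at most $\ell+2$ times per segment. The number of phases is therefore at most $(\ell+3)S+1\le N$.
\end{proof}

\subsubsection{Regret of the incumbent}

Since the angles are nondecreasing and at most $1$, we have $\Psi\ge N/\vartheta_N\ge N$.

\begin{lemma}\label{lem:incumbent}
We have $\EE Y=O(J\Lambda\Psi)$. If $S=1$, then $\EE Y=O(J\Lambda N)$.
\end{lemma}

\begin{proof}
Rounds with $\Delta_t(b_t)<2^{-\ell}$ contribute at most $1$ in total. Let $m$ be the largest power of two with $m\le1/\vartheta_N$. It is one of the depths used by the algorithm.

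\emph{Critical probes.} Condition on the start of a phase $r\le N$. For each segment in which $\Delta(b)\ge2^{-\ell}$, choose the scale $\eta$ with $\eta\le\Delta(b)<2\eta$. Call a probe of track $(\eta,m)$ \emph{critical} if its span lies in that segment. The critical probes have disjoint spans. By Lemma~\ref{lem:detect} and Section~\ref{sec:conventions}, they accept independently, each with probability at least $(m\vartheta_r)^2/2$. The expected number completed during the phase is thus at most $2/(m\vartheta_r)^2$.

\emph{Covering the rounds.} The switches cut the first $N$ phases into at most $N+S\le2N$ intervals. Take one with $\Delta(b)\ge2^{-\ell}$, and let $\eta$ be its scale. It is covered by completed critical probes and at most two further stretches, each no longer than the span of a probe of track $(\eta,m)$. Each such probe or stretch contributes at most $2\eta\cdot(m+1)J\Lambda/\eta\le4mJ\Lambda$ to $Y$. Therefore
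\[
 \EE Y\le1+4mJ\Lambda\Bigl(4N+\sum_{r=1}^N\frac{2}{(m\vartheta_r)^2}\Bigr)
 \le1+16J\Lambda\Bigl(\frac N{\vartheta_N}+\Psi\Bigr)=O(J\Lambda\Psi),
\]
where the second inequality uses $1/(2\vartheta_N)<m\le1/\vartheta_N$.

\emph{One segment.} Let $S=1$, and consider a phase with $\eta\le\Delta(b)<2\eta$ for a scale $\eta$. The span of an opening inspection at this scale contributes at most $2J\Lambda$. If the span fits within the horizon, then by Lemma~\ref{lem:slot}(ii) the phase outlasts it with probability at most $2\kappa$. The phase therefore contributes at most $2J\Lambda+2\kappa T=O(J\Lambda)$ in expectation.
\end{proof}

\subsubsection{Cost of monitoring}

\begin{lemma}\label{lem:excess}
We have $\EE Z\le4\vartheta_N^2T+O(\EE Y+J\Lambda N)$.
\end{lemma}

\begin{proof}
The \emph{predecessor} of a slot is the previous slot of the same track and phase. Call a slot at scale $\eta$ \emph{quiet} if it has a predecessor whose span lies in a segment with $\Delta(b)\le\eta/4$. Which slots are quiet is determined at the start of the phase.

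\emph{Quiet slots.} When a quiet slot begins, $q=1$ with probability at most $\kappa^2$. Indeed, either the slot starts a new probe, or its predecessor is a test and Lemma~\ref{lem:slot}(iii) applies. If the slot is a test, the rotation raises this probability to at most $(\sin\vartheta_r+\kappa)^2\le4\vartheta_N^2$. For the rest of the slot, $q$ is only used as a control, measured or reset, and all queries play $b$ when $q=0$. So each query of a quiet slot has weight at most $4\vartheta_N^2$ outside $b$, even if switches occur during the slot. By Section~\ref{sec:conventions}, this remains true conditionally on the phase reaching that query. Quiet slots therefore contribute at most $4\vartheta_N^2T$.

\emph{Number of other slots.} A slot that begins and is not quiet is of one of three kinds.
\begin{itemize}[itemsep=1pt]
\item It is an opening inspection. There are at most $JN$ of these.
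\item The span of its predecessor contains a switch. There are at most $JS$ of these.
\item The span of its predecessor lies in a segment with $\Delta(b)>\eta/4$, and so contributes more than $J\Lambda/4$ to $Y$. There are at most $4Y/(J\Lambda)$ of these per track, and $4Y/\Lambda$ in total.
\end{itemize}

\emph{Cost of other slots.} Apply Lemma~\ref{lem:guard} to every pair of a stage and a segment that is reached in such a slot. By (L1), a slot has $O(Q)$ stages, and the terms $4gn'$ add up to $O(\ell(Q+\ell))$ per slot. Counting one pair per stage gives $O(\ell^2Q)=O(\Lambda)$ per slot. Each switch creates at most one further pair per track. The total is at most
\[
 O(\Lambda)\bigl(JN+JS+4\,\EE Y/\Lambda\bigr)+O(\ell^2JS)=O(\EE Y+J\Lambda N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:phases}, phases after the first $N$ contribute at most $T^2\kappa^2\le1$. Hence $\Reg(T)\le1+\EE Y+\EE Z$. Both bounds follow from Lemmas~\ref{lem:incumbent} and~\ref{lem:excess}, since $J\Lambda=O(\ell^4Q)$ and $N\le\Psi$.
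\end{proof}

\section{Staged learners}\label{app:staged}

The oracle is fixed throughout this appendix. We describe each learner with intermediate measurements, and deferring them gives the circuit of Definition~\ref{def:staged}.

\begin{proposition}[Finitely many arms]\label{prop:arms}
For $K\ge2$, the class $[0,1]^K$ has a staged learner of cost $O(\sqrt K\log^4(KT))$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:qme} with $\delta'=\delta/(KT)^C$ for a large constant $C$. The learner maintains an arm $\bar a$ and numbers $u,w$ with the invariant
\[
 u\le\mu(\bar a)\le\mu^\star\le u+w .
\]
It starts from $\bar a=b$, $u=0$ and $w=1$, and outputs $\bar a$ once $w\le\eta$. While $w>\eta$, it performs the following iteration, with $\theta=u+w/2$ and the dyadic $\varepsilon\in(w/16,w/8]$.

\emph{Filter.} Let $A$ prepare a uniform superposition over arms $a$ and then run one stage for each level $\gamma=1,1/2,\dots,\varepsilon$. The label of level $\gamma$ is $a$ if all earlier levels were passed, and $b$ otherwise. It is written to its own register, which the rest of $A$ uses only as a control. The stage estimates the mean of its label to accuracy $\gamma$, and the level is passed if the estimate is at least $\theta-\gamma$. Its tolerance is $\min\{1,16\gamma\}\ge\eta$. Let $P$ project onto the outcomes that pass all levels.

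In the state $A\ket0$, all estimates are accurate except with probability $O(\ell\delta')$. When they are accurate, three things hold.
\begin{itemize}[itemsep=1pt]
\item An arm with $\mu(a)\ge\theta$ passes all levels.
\item An arm that passes all levels has $\mu(a)\ge\theta-2\varepsilon\ge u+w/4$.
\item A label $a\ne b$ at a level $\gamma<1$ has $\mu(a)\ge\theta-4\gamma\ge\mu^\star-12\gamma$, so it respects the tolerance.
\end{itemize}

\emph{Search.} Write $\|PA\ket0\|=\sin\varphi$. Amplitude amplification with $j$ iterations~\cite{BHMT02} produces
\begin{equation}\label{eq:amplify}
 \bigl(c_1P+c_0(I-P)\bigr)A\ket0,\qquad
 c_1=\frac{\sin((2j+1)\varphi)}{\sin\varphi},\quad c_0=\frac{\cos((2j+1)\varphi)}{\cos\varphi},
\end{equation}
with the ratios defined by continuity, so that $|c_0|,|c_1|\le2j+1$. For each power of three $2j+1\le3\sqrt K$, run this procedure $O(\log(1/\delta'))$ times and measure. If $\mu^\star\ge\theta$, then $\sin^2\varphi\ge1/(2K)$, and one of these values puts $(2j+1)\varphi$ in $[\pi/6,\pi/2]$. Some trial then passes all levels with probability at least $1-\delta'$.

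If a trial passes, let $\bar a$ be its arm and increase $u$ by $w/4$. In either case replace $w$ by $3w/4$. By~\eqref{eq:amplify}, a trial has an inaccurate estimate with probability $O(K\ell\delta')$. Apart from these events and a failed search, the invariant is preserved.

\emph{Labels.} Every application of $A$ ends in a state of the form~\eqref{eq:amplify}. Every application of $A^\dagger$ starts from such a state with the sign of $c_1$ changed. A label is only a control once written, so its law during its stage equals its law in that state. Since $P$ is diagonal in the computational basis, the label violates its tolerance with probability at most $9K\cdot O(\ell\delta')$, given the invariant. A union bound over all trials and iterations gives (L2) and (L3) when $C$ is large enough.

\emph{Cost.} Lengths and tolerances depend only on the deterministic sequence of widths $w$. There are $O(\ell)$ iterations, each with $O(\sqrt K\log(KT))$ applications of $A$ or $A^\dagger$. Each application makes $O(\log(KT)/\eta)$ queries in $O(\ell)$ stages, and each stage has $1+n_sg_s=O(\log(KT))$. This gives (L1).
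\end{proof}

\begin{proposition}[Linear rewards]\label{prop:linear}
For every finite $\cA\subseteq\mathbb R^d$, the class of linear functions from $\cA$ to $[0,1]$ has a staged learner of cost $\tO(d^{3/2})$, independently of $|\cA|$.
\end{proposition}

\begin{proof}
We use phased elimination with the following design theorem~\cite[Section~4]{LSW20}. Every finite $X\subseteq\mathbb R^d$ carries a distribution $\rho$, supported on $O(d\log(2d))$ points, such that $V=\sum_x\rho(x)xx^\top$ is invertible on the span of $X$ and $a^\top V^{-1}a\le2d$ for all $a\in X$. Given estimates $y_x$ within $\varepsilon$ of $\mu(x)$ on the support, put $\widehat\mu(a)=\sum_x\rho(x)(a^\top V^{-1}x)\,y_x$. By linearity of $\mu$ and the Cauchy--Schwarz inequality,
\[
 |\widehat\mu(a)-\mu(a)|\le\varepsilon\sum_x\rho(x)\,|a^\top V^{-1}x|\le\varepsilon\sqrt{2d}\qquad\text{for all }a\in X.
\]
Start from $X=\cA$ and $w=1$. The invariant is that $X$ contains an optimal action and that all gaps in $X$ are at most $w$. While $w>\eta$, estimate the means on the support to accuracy $w/(8\sqrt{2d})$, using one stage of tolerance $w$ per point. Keep the actions with $\widehat\mu(a)\ge\max_X\widehat\mu-w/4$, and halve $w$. Accurate estimates give $|\widehat\mu-\mu|\le w/8$ on $X$, which preserves the invariant. At the end, output any remaining action.

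We pad with stages of label $b$, so that the number of stages is fixed. There are $\tO(d)$ stages, and those of tolerance $w$ have length $\tO(\sqrt d/w)$. Taking $\delta'$ equal to $\delta$ divided by the number of stages gives (L1)--(L3).
\end{proof}

\begin{proposition}[Learners that rarely change action]\label{prop:runs}
Let $G,M\ge1$ be integers. Suppose that for each horizon $H\le17GMT$ there is a classical-action learner that changes action fewer than $M$ times and, for every fixed oracle with $\mu\in\cF$, has $\sum_{t\le H}\Delta(a_t)\le G$ with probability at least $1-\delta$. Then $\cF$ has a staged learner of cost $O(GM^2\log(GMT))$.
\end{proposition}

\begin{proof}
Take $H=\lceil GM/\eta\rceil$. The learner plays at most $M$ runs of a constant action. Allot to each run one stage for each $0\le j\le\log_2H$, which simulates rounds $2^j$ to $2^{j+1}-1$ of that run. Its label is the action of the run if the run reaches round $2^j$, and $b$ otherwise. For each simulated round the stage makes one forward and one inverse query, and controlled swaps direct any unneeded query to a scratch feedback register.

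On the event that the regret is at most $G$, a run of length at least $2^j$ has gap at most $G/2^j$. So the tolerance $\min\{1,\max\{\eta,G/2^j\}\}$ satisfies (L3). Output the action of the longest run, whose gap is at most $GM/H\le\eta$. Finally, $\sum_sn_s\le4HM$ and $n_sg_s\le2G+\eta n_s$, which gives (L1).
\end{proof}

\section{Lower bounds}\label{app:lower}

All rewards in this appendix are deterministic, and $W_{t,a}$ XORs the reward into the feedback register. Consider a block of $n$ rounds and an integer $1\le D\le n$. In the \emph{null instance}, arm $1$ pays $1/2$ and the other arms pay $0$. Mark $\lfloor n/D\rfloor$ disjoint windows of length $D$ in the block. An \emph{alternative} is given by an arm $i\ge2$ and a window. It agrees with the null instance, except that arm $i$ pays $1$ from the start of the window to the end of the block.

\begin{lemma}[One block]\label{lem:block}
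Let $K\ge2$. Suppose that a learner enters the block in an arbitrary fixed state and has regret $R_0$ on the null instance. Then its regret on some alternative is at least $D/4$ in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $R_0\le Kn/(64D^2)$;
\item the learner has classical actions and $R_0\le Kn/(16D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_t$ be the action distributions under the null instance. Their total weight on arms $i\ge2$ is $2R_0$. There are $(K-1)\lfloor n/D\rfloor\ge Kn/(4D)$ alternatives, so some arm $i$ and window $U$ satisfy
\[
 v:=\sum_{t\in U}\pi_t(i)\le\frac{8R_0D}{Kn}.
\]
Under this alternative, every arm other than $i$ has gap at least $1/2$ throughout $U$.

(i) Here $Dv\le1/8$. We use the hybrid argument of~\cite{BBBV97}. Purify the learner, and let $\psi_t$ and $\psi_t'$ be its states before query $t$ under the null instance and the alternative. They coincide at the start of $U$. Let $\Pi_i$ project the action register onto $i$. The two oracles agree on the range of $I-\Pi_i$, as do their inverses. Hence query $s$ increases the distance between the states by at most $2\|\Pi_i\psi_s\|=2\sqrt{\pi_s(i)}$. For $t\in U$,
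\[
 \|\Pi_i\psi_t'\|\le\sqrt{\pi_t(i)}+2\sum_{s\in U,\,s<t}\sqrt{\pi_s(i)}\le2\sqrt{Dv}\le\frac1{\sqrt2},
\]
where the second inequality is Cauchy--Schwarz. Each round of $U$ therefore has regret at least $1/4$ under the alternative.

(ii) Here $v\le1/2$, so under the null instance the learner avoids arm $i$ throughout $U$ with probability at least $1/2$. The two executions agree until $i$ is first played in $U$, so this event has the same probability under the alternative. On it the regret is at least $D/2$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ such that the following hold for $K\ge2$ and $2\le S\le T$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every learner has regret at least $c\min\{T,(KS^2T)^{1/3}\}$ on some instance with at most $S$ segments. For classical actions the bound is $c\min\{T,\sqrt{KST}\}$.
\item A learner with regret at most $B$ on all stationary instances has regret at least $c\min\{T,\sqrt{KT/B}\}$ on some instance with at most one switch. For classical actions the bound is $c\min\{T,KT/B\}$.
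\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k=\lfloor S/2\rfloor$, and form $k$ consecutive blocks of length $n=\lfloor T/k\rfloor$. Take $D=\lfloor\min\{n,(Kn)^{1/3}\}\rfloor$. We fix the blocks in order. The earlier blocks determine the mixed state in which the learner enters the next one, and their regret does not depend on later choices. By Lemma~\ref{lem:block}(i), either the null instance costs more than $Kn/(64D^2)\ge D/64$ in this block, or some alternative costs at least $D/4$. Choose the block accordingly, and keep the last oracle in any leftover rounds.

The resulting instance is fixed before the interaction and has at most $2k\le S$ segments. Its regret is at least $kD/64$, which is $\Omega(\min\{T,(KS^2T)^{1/3}\})$ because $k\ge S/3$ and $n\ge T/(2k)$. For classical actions, use $D=\lfloor\min\{n,\sqrt{Kn}\}\rfloor$ and Lemma~\ref{lem:block}(ii).

(b) Apply Lemma~\ref{lem:block} with $n=T$. Take $D=\lfloor\min\{T,\sqrt{KT/(64B)}\}\rfloor$ in general, and $D=\lfloor\min\{T,KT/(16B)\}\rfloor$ for classical actions. If this gives $D=0$, the claimed bound is at most $16c$, and it follows from (a) with $S=2$ after decreasing $c$.
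\end{proof}

\end{document}
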